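# Tight Limits on the Coherence of One-Dimensional Formations with Nonnegative Nearest-Neighbor Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how coherent a path or ring formation with $n$ agents and $k\le n/2$ leaders can be made using static, nonnegative, nearest-neighbor weights. Patterson, McGlohon, and Dyagilev showed how to place the leaders optimally when each follower averages its noisy measurements with the best linear unbiased weights. For link noise intensities between two positive constants, the resulting variance per agent is $\Theta(n/k)$. We prove that if the averaging weights are also optimized, the best variance per agent is $\Theta((n/k)^{1/3})$. The lower bound holds agent by agent: a follower at distance $d$ from the leaders has variance $\Omega(d^{1/3})$. One explicit choice of weights attains this order at every follower. For process noise and a bounded average control effort, we prove that the optimum over nonnegative weights is $\Theta((n/k)^{1/5})$. Both constructions improve on the square-root scaling previously reported for non-symmetric nearest-neighbor control.

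## I. INTRODUCTION

We consider leader-follower consensus on a path or a ring. A few agents, the *leaders*, hold their desired states exactly. Every other agent is a *follower* and corrects its state using relative measurements of its neighbors. Noise accumulates as the reference passes from one follower to the next. The total steady-state variance of the followers measures the *coherence* of the formation [1], [2].

This variance depends on where the leaders are and on how each follower weighs its two neighbors. Work on leader selection usually fixes the weights. Clark, Bushnell, and Poovendran [3] use the best linear unbiased estimator (BLUE) at each follower and analyze greedy selection. With the same weights, Patterson, McGlohon, and Dyagilev [4], [5] find an optimal set of $k$ leaders on paths and rings in polynomial time. Closed forms for uniform links appear in [6]. When the links have comparable noise, the optimal variance per agent is of order $n/k$.

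Non-symmetric weights are known to help. Barooah, Mehta, and Hespanha [7] used spatially varying, "mistuned" gains to improve the stability margin of a platoon. Under the *look-ahead* rule, in which each agent listens only to its predecessor, the variance at distance $d$ from the leader grows as $\sqrt d$ [8], [9]. Lin, Fardad, and Jovanović [8] also optimized spatially varying, non-symmetric gains by a homotopy-based Newton method. For $N$ followers and bounded control effort, they again report a variance per agent of order $\sqrt N$. Lower bounds for heterogeneous strings are known for a different criterion, the peak disturbance gain [10]. We are not aware of earlier work that identifies the best possible variance over all nonnegative nearest-neighbor weights.

In this work, we identify it up to constant factors. For comparable link noise and $k\le n/2$, changing the averaging weights improves the optimum of [4] by a factor of order $(n/k)^{2/3}$, and by no more. The optimal variance per agent is $\Theta((n/k)^{1/3})$. In the single-integrator model of [8], with nonnegative gains and bounded average control effort, it is $\Theta((n/k)^{1/5})$.

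Both bounds come from considering one frequency $\omega$ at a time. The response of a follower to the noise defines a flux along the formation. With averaging weights, carrying this flux for $d$ steps costs order $d$, and we show that absorbing it costs at least order $\omega^{-3/2}$. Integrating $\min\{d,\omega^{-3/2}\}$ gives $d^{1/3}$. A symmetric stretch of about $\omega^{-1/2}$ agents absorbs the flux at this cost, so our construction interleaves such stretches on all scales.

The continued fraction that starts our lower bound is the classical one for RC ladder networks. The new ingredient is a potential that charges for changes in the phase of the flux.

Section II gives the model and the design problems. Section III proves the lower bounds, and Section IV constructs weights that match them. Section V compares the results with earlier designs, and Section VI concludes.

## II. PROBLEM FORMULATION

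Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $\mathbf i=\sqrt{-1}$.

### A. System Model

Let $G=(V,E)$ be a path or a ring with $n$ nodes, and let $N(i)$ be the set of neighbors of node $i$. The leaders form a nonempty set $S\subset V$, and $d_i$ is the number of edges from $i$ to the nearest leader. We write $x_i$ for the deviation of agent $i$ from its desired state, so $x_i=0$ on $S$.

Follower $i$ gives a constant weight $W_{ij}\ge0$ to each neighbor $j$. Its *gain* is $a_i=\sum_{j\in N(i)}W_{ij}$. We do not require $W_{ij}=W_{ji}$.

In the *link noise model* of [3], [4], the followers obey
$$
\dot x_i=-\sum_{j\in N(i)}W_{ij}\,(x_i-x_j+\epsilon_{ij}). \tag{1}
$$
The $\epsilon_{ij}$ are independent white noises with intensities $\nu_{ij}=\nu_{ji}\in[\nu_{\min},\nu_{\max}]$, where $\nu_{\min}>0$.

We call $W$ *averaging* if $a_i=1$ for every follower. Some normalization is needed in (1), since shrinking all weights shrinks the variance. The BLUE weights $W_{ij}=\nu_{ij}^{-1}/\sum_{l\in N(i)}\nu_{il}^{-1}$ are averaging.

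In the *process noise model* of [8], the followers obey
$$
\dot x_i=u_i+\xi_i,\qquad u_i=-\sum_{j\in N(i)}W_{ij}(x_i-x_j), \tag{2}
$$
where the $\xi_i$ are independent white noises of unit intensity.

In both models the drift is $-Kx$. The matrix $K$ is indexed by the followers, with $K_{ii}=a_i$, $K_{ij}=-W_{ij}$ for adjacent followers, and zeros elsewhere. We consider only *stabilizing* weights, those for which $-K$ is Hurwitz.

### B. Performance Measure

Let $r_i=\lim_{t\to\infty}\mathbf E[x_i(t)^2]$. The total variance is
$$
R(S,W)=\sum_{i\notin S}r_i .
$$
In model (2), the total control effort is $U(S,W)=\sum_{i\notin S}\lim_{t\to\infty}\mathbf E[u_i(t)^2]$.

To treat the models together, define
$$
Q_i(\omega)=\sum_{j\notin S}\left|\big[(\mathbf i\omega I+K)^{-1}\big]_{ij}\right|^2,\qquad
\rho_i=\frac1\pi\int_0^\infty Q_i(\omega)\,d\omega . \tag{3}
$$
In model (2), $r_i=\rho_i$ by Plancherel's theorem. In model (1) with averaging weights, follower $j$ receives independent noise of intensity $\sum_lW_{jl}^2\nu_{jl}\in[\nu_{\min}/2,\nu_{\max}]$. Hence
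$$
\tfrac12\nu_{\min}\,\rho_i\le r_i\le\nu_{\max}\,\rho_i. \tag{4}
$$

### C. The Leader and Weight Selection Problems

**Problem Statement 1.** In model (1), minimize $R(S,W)$ over leader sets with $|S|\le k$ and averaging weights $W$.

**Problem Statement 2.** In model (2), minimize $R(S,W)$ over leader sets with $|S|\le k$ and nonnegative weights $W$ with $U(S,W)\le n$.

We denote the two infima by $R_1^*$ and $R_2^*$. Fixing the BLUE weights in Problem 1 gives the $k$-leader selection problem of [4].

## III. LOWER BOUNDS

We first prove an inequality that holds for all nonnegative weights, and then apply it to each problem.

### A. A Flux Inequality

Fix a follower $i$ and a frequency $\omega>0$. Deleting the leaders splits $G$ into paths, which we call *segments*, and $K$ has one diagonal block per segment. Number the segment containing $i$ as $1,\dots,h$.

Let $p_j$ and $q_j$ be the weights that node $j$ gives to the next node and the previous node, so that $a_j=p_j+q_j$. The node after $h$ is either a leader or absent. If it is absent, then $p_h=0$. The same holds for the node before $1$ and the weight $q_1$.

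Let $g_j=[(\mathbf i\omega I+K)^{-1}]_{ij}$ for $1\le j\le h$. Define the *flux*
$$
J_j=p_jg_j-q_{j+1}g_{j+1},\qquad 0\le j\le h,
$$
where terms containing $g_0$ or $g_{h+1}$ are zero. The identity $g(\mathbf i\omega I+K)=e_i^T$ reads
$$
\mathbf i\omega g_j+J_j-J_{j-1}=\delta_{ij},\qquad 1\le j\le h. \tag{5}
$$

**Lemma 1.** *For $i\le j\le h$, we have $|J_j|\le a_j|g_j|$. There are also real numbers $\Phi_i,\dots,\Phi_h$ with $|J_j|^2\le\Phi_j\le2|J_j|^2$ such that, for $i<j\le h$,*
$$
\Phi_{j-1}-\Phi_j\le\tfrac92\,\omega^{3/2}(a_j+\omega)^{1/2}|g_j|^2, \tag{6}
$$
$$
\Phi_{j-1}-\Phi_j\le4\omega\,|J_i|\,|g_j|. \tag{7}
$$

Reversing the numbering gives the same statement on the other side of $i$, with $|J_{i-1}|$ in place of $|J_i|$.

*Proof:* Set $z_h=p_h$. For $j=h,\dots,i+1$, set
$$
v_j=z_j+\mathbf i\omega,\qquad z_{j-1}=p_{j-1}\frac{v_j}{v_j+q_j}.
$$
If $v\neq0$ is in the closed first quadrant and $q\ge0$, then
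$$
\frac v{v+q}=\frac{|v|^2+qv}{|v+q|^2}
$$
is also in that quadrant and has modulus at most one. By induction, every $z_j$ is in the closed first quadrant and $|z_j|\le p_j$.

We claim that $J_j=z_jg_j$ for $i\le j\le h$. This holds for $j=h$. If it holds for some $j>i$, then (5) gives
$$
J_{j-1}=v_jg_j,\qquad p_{j-1}g_{j-1}=(v_j+q_j)g_j, \tag{8}
$$
so $J_{j-1}=z_{j-1}g_{j-1}$. This proves the claim, and with it $|J_j|\le a_j|g_j|$. Since $|z_j|\le|v_j|$, we also obtain $|J_h|\le\dots\le|J_i|$.

Define
$$
M(z)=2|z|^2-|z|\operatorname{Re}z,\qquad \Phi_j=|g_j|^2M(z_j).
$$
For $z\ne0$ we have $M(z)=|z|^2(2-\cos\arg z)$. Thus $|J_j|^2\le\Phi_j\le2|J_j|^2$.

Now fix $j>i$, and write $q=q_j$ and $v=v_j=\alpha+\mathbf iy$. If $g_j=0$, then $\Phi_{j-1}=\Phi_j=0$ and there is nothing to prove. Otherwise $p_{j-1}>0$ by (8), so $z_{j-1}$ has the same argument $\gamma$ as $v/(v+q)$. Let $\beta=\arg v$. Using $|v+q|\le|v|+q$ and $\alpha\ge0$,
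$$
\cos\gamma-\cos\beta
=\frac{|v|^2+q\alpha-\alpha|v+q|}{|v|\,|v+q|}
\ge\frac{|v|-\alpha}{|v+q|}
\ge\frac{y^2}{2|v|\,|v+q|}.
$$
We have $|v|\ge y$ and $|v+q|\le a_j+\omega$. Therefore
$$
\Phi_{j-1}=|g_j|^2|v|^2(2-\cos\gamma)\le|g_j|^2\left(M(v)-\frac{y^3}{2(a_j+\omega)}\right).
$$
The numbers $v$ and $z_j$ have the same real part, and $|v|\ge|z_j|$. So
$$
M(v)-M(z_j)\le2\big(y^2-(y-\omega)^2\big)\le4\omega y .
$$
Combining the last two displays gives
$$
\Phi_{j-1}-\Phi_j\le|g_j|^2\left(4\omega y-\frac{y^3}{2(a_j+\omega)}\right). \tag{9}
$$

The maximum of the bracket over $y\ge0$ is $(8/3)^{3/2}\omega^{3/2}(a_j+\omega)^{1/2}$, and $(8/3)^{3/2}<9/2$. This proves (6). For (7), drop the cubic term in (9) and use $y|g_j|\le|v||g_j|=|J_{j-1}|\le|J_i|$. ∎

### B. Bounded Gains

**Theorem 1.** *On a path or ring with any leader set, let the weights be nonnegative and stabilizing, with all gains at most one. Then every follower satisfies*
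$$
\rho_i\ge\frac{d_i^{1/3}}{49\pi}.
$$
*In particular, $r_i\ge\nu_{\min}d_i^{1/3}/(98\pi)$ in model (1) with averaging weights.*

*Proof:* Let $d=d_i$, fix $0<\omega\le d^{-2/3}$, and write $Q=Q_i(\omega)=\sum_j|g_j|^2$.

There is an index $l\in[i,h]$ with $|J_l|^2\le Q/d$. Indeed, if $h\ge i+d-1$, then one of $i,\dots,i+d-1$ has $|g_l|^2\le Q/d$, and $|J_l|\le|g_l|$. Otherwise, a leader following $h$ would be at distance less than $d$ from $i$. So $h$ is an endpoint of $G$, and $J_h=0$.

Summing (6) over $i<j\le l$ gives
$$
|J_i|^2\le\Phi_i\le\frac{2Q}d+\frac92\sqrt2\,\omega^{3/2}Q\le\frac{9Q}d .
$$
The same bound holds for $|J_{i-1}|^2$. Since $\omega\le d^{-1/2}$, equation (5) at $j=i$ yields
$$
1\le\omega|g_i|+|J_i|+|J_{i-1}|\le7\sqrt{Q/d}.
$$
Thus $Q_i(\omega)\ge d/49$ on $(0,d^{-2/3}]$. The theorem follows from (3) and (4). ∎

### C. Bounded Control Effort

A bound on the total effort allows a few agents to use very large gains. We handle them by combining (6) with (7).

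**Theorem 2.** *In model (2) on a path or ring, let $|S|\le k\le n/2$. All nonnegative stabilizing weights satisfy*
$$
R(S,W)\,U(S,W)\ge c\,n^2(n/k)^{1/5}.
$$

*Proof:* The steady-state covariance $X$ is positive definite and solves $KX+XK^T=I$. We have $R=\operatorname{tr}X$ and $U=\operatorname{tr}(KXK^T)$. Multiplying $W$ by a positive number divides $R$ and multiplies $U$ by that number. We may therefore assume that $\operatorname{tr}K=\sum_ja_j=n$.

Multiplying the Lyapunov equation by $X^{-1}$ and taking traces gives $\operatorname{tr}X^{-1}=2n$. By the Cauchy–Schwarz inequality for $KX^{1/2}$ and $X^{-1/2}$,
$$
n^2=(\operatorname{tr}K)^2\le U\operatorname{tr}X^{-1},
$$
so $U\ge n/2$. It remains to show that $R\ge cn(n/k)^{1/5}$. When $n/k<8$, this follows from
$$
R\ge\frac{(n-|S|)^2}{\operatorname{tr}X^{-1}}\ge\frac n8 .
$$

Assume now that $m=\lfloor n/(8k)\rfloor\ge1$. Call a node $i$ *good* if $d_i>m$ and the gains within distance $m$ of $i$ sum to at most $12m$. At most $k(2m+1)\le3n/8$ nodes fail the first condition. Over all nodes, the local sums of gains total at most $3mn$, so at most $n/4$ nodes fail the second. Hence at least $3n/8$ nodes are good.

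Fix a good node $i$ and $0<\omega\le m^{-4/5}$. We show that $Q=Q_i(\omega)\ge cm$. By (5), one of $\omega|g_i|$, $|J_i|$, $|J_{i-1}|$ is at least $1/3$. In the first case, $Q\ge1/(9\omega^2)\ge m/9$. By symmetry, we may otherwise assume that $J=|J_i|\ge1/3$.

There is an index $l\in[i,\min\{h,i+m\}]$ with $|J_l|^2\le1152\,Q/m$. If $h<i+m$, then $J_h=0$ as in Theorem 1. Otherwise, at least $m/2$ of the nodes $i+1,\dots,i+m$ have gain at most $24$. One of these has $|g_l|^2\le2Q/m$, and $|J_l|\le24|g_l|$.

The geometric mean of the bounds (6) and (7) gives
$$
\Phi_{j-1}-\Phi_j\le\sqrt{18J}\,\omega^{5/4}(a_j+\omega)^{1/4}|g_j|^{3/2}.
$$
We sum over $i<j\le l$ and apply Hölder's inequality, using $\sum_{i<j\le l}(a_j+\omega)\le13m$ and $\omega^{5/4}\le1/m$. This gives
$$
J^2\le2304\,\frac Qm+9J^{1/2}\left(\frac Qm\right)^{3/4}.
$$
Since $J\ge1/3$, dividing by $J^2$ shows that $Q/m\ge c$.

Integrating over $(0,m^{-4/5}]$ gives $r_i\ge cm^{1/5}$ at every good node. As $m\ge n/(16k)$, the theorem follows. ∎

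## IV. WEIGHT SELECTION ALGORITHM

In this section, we construct weights that meet both lower bounds. The construction has one parameter $\eta$. We take $\eta=0$ for Problem 1 and $\eta=2/3$ for Problem 2.

### A. Weights for a Single Cell

A *cell* of width $w$ and gain $a$ consists of consecutive followers $1,\dots,w$, preceded by a node $0$. Each node $j<w$ gives weight $a/2$ to both neighbors. Node $w$ gives weight $a$ to node $w-1$ and ignores the node after it. The cell is therefore driven only by $x_0$ and by its own noise. Define
$$
\tau=w^2/a,\qquad \mu=w^3/a^2 .
$$

Let $aA$ be the diagonal block of $K$ belonging to the cell. Let $\varphi_j(\omega)$ be the frequency response from $x_0$ to $x_j$, and let
$$
E_j(\omega)=\sum_{l=1}^w\left|\big[(\mathbf i\omega I+aA)^{-1}\big]_{jl}\right|^2
$$
be the contribution of the cell's own noise to $Q_j(\omega)$. The next lemma says that a cell attenuates frequencies above $1/\tau$ and adds noise of order at most $\mu$. Its proof is in the appendix.

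**Lemma 2.** *The eigenvalues of $A$ are positive, and the following hold at every node $j$ of the cell.*

*(a) $E_j(\omega)\le\min\{9\mu,\ \pi a^{-1/2}\omega^{-3/2},\ 2\omega^{-2}\}$.*

*(b) $|\varphi_j(\omega)|\le1$ and $|\varphi_w(\omega)|^2\le(1+\tau^2\omega^2/2)^{-1}$.*

*(c) $\frac1\pi\int_0^\infty|\varphi_j|^2d\omega\le a$. In model (2), the cell's own noise contributes at most $a$ to the variance of $u_j$.*

### B. Weights for Path and Ring Graphs

We divide the followers into *chains*, each numbered outward from a leader. A segment with a leader at both ends is cut in the middle into two chains. A segment with a leader at one end is a single chain. The $j$th node of a chain is then at distance $j$ from $S$.

Each chain is filled with cells. For an integer $b=2^eo$ with $o$ odd, define
$$
t_b=2^eo^{-1/5}=(2^e)^{6/5}b^{-1/5},\qquad w_b=\left\lceil t_b^{1/(3-2\eta)}\right\rceil. \tag{10}
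$$

> **Algorithm 1.** Weight selection on a path or ring.
>
> **Input:** $G$, a leader set $S$, and $\eta\in\{0,2/3\}$.
>
> 1. Divide the followers into chains.
> 2. Starting at its leader, cut each chain into cells of widths $w_1,w_2,\dots$, shortening the last cell if necessary.
> 3. Give each cell of width $w$ the gain $a=w^\eta$.
>
> **Output:** the weights of these cells.

For $\eta=0$, every follower uses the weights $(\frac12,\frac12)$ or $(1,0)$, so the output is averaging.

Every cell has $\mu=w^{3-2\eta}$ and $\tau=\mu^\kappa$, where
$$
\kappa=\frac{2-\eta}{3-2\eta}=\begin{cases}2/3,&\eta=0,\\ 4/5,&\eta=2/3.\end{cases}
$$
By (10), cell $b$ satisfies $\mu_b\le8(1+t_b)$. If it has not been shortened, it also satisfies $\mu_b\ge t_b$.

### C. Algorithm Analysis

**Theorem 3.** *On a path or ring with any leader set, Algorithm 1 returns nonnegative stabilizing weights. For $\eta=0$, every follower satisfies $\rho_i\le Cd_i^{1/3}$. For $\eta=2/3$, every follower satisfies $\rho_i\le Cd_i^{1/5}$, and $U\le Cn$ in model (2).*

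*Proof:* Different chains do not interact, so we consider one chain. Its matrix $K$ is block triangular with one diagonal block per cell. The weights are therefore stabilizing by Lemma 2.

Let $Q^{(b)}$, $E^{(b)}$, and $H_b$ be the values of $Q_j$, $E_j$, and $|\varphi_j|^2$ at the last node of cell $b$, and set $Q^{(0)}=0$. Fix a node $i$ in cell $B$, and note that $B\le d_i$. The noises in different cells are independent, so
$$
Q^{(b)}=E^{(b)}+H_bQ^{(b-1)},\qquad Q_i\le E_i+Q^{(B-1)}. \tag{11}
$$
We bound $Q_i$ in three frequency ranges.

*High frequencies.* Put $\zeta=\tau_b^2\omega^2$. Since $\mu_b\le\tau_b^2$, Lemma 2 gives
$$
\omega^2E^{(b)}\le\min\{9\zeta,2\}\le\frac{20\zeta}{2+\zeta}\le20(1-H_b).
$$
Induction in (11) then shows that, for all $\omega>0$,
$$
Q^{(b)}\le20\,\omega^{-2},\qquad Q_i\le22\,\omega^{-2}. \tag{12}
$$

*Low frequencies.* For every integer $L\ge1$, grouping the indices $b$ by their power of two gives
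$$
\sum_{b\le L}t_b\le\sum_{2^e\le L}2^e\cdot\frac54\left(\frac L{2^e}\right)^{4/5}\le\frac{5L}{4(1-2^{-1/5})}\le10L .
$$
Hence
$$
\sum_{b\le L}8(1+t_b)\le88L. \tag{13}
$$
By (11) and Lemma 2(a), $Q_i\le9\sum_{b\le B}\mu_b\le792B$ for all $\omega$.

*Intermediate frequencies.* Let $B^{-\kappa}\le\omega\le1$, and put $T=\omega^{-1/\kappa}\in[1,B]$.

Every node of every cell satisfies $E_j\le9T$. If $\mu\le T$, this is the first bound in Lemma 2(a). Otherwise $a\ge T^{\eta/(3-2\eta)}$, so $a^{-1/2}\omega^{-3/2}\le T$ and the second bound applies.

Let $s$ be the least power of two with $s\ge T^{5/6}B^{1/6}$. Then $s\ge T$. If $b<B$ is a multiple of $s$, then cell $b$ has not been shortened, and
$$
\mu_b\ge t_b\ge s^{6/5}B^{-1/5}\ge T .
$$
For such a cell, $\tau_b\omega\ge1$, so $H_b\le2/3$.

Starting from cell $1$, split the cells $1,\dots,B$ into consecutive groups of $s$ cells. The last group may be smaller. If $b\equiv b'\pmod s$ with $0<b'<s$, then $b$ and $b'$ contain the same power of two, and so $t_b\le t_{b'}$. By (13), the terms $E$ that one group contributes to (11) sum to at most
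$$
792s+9T\le801s .
$$

Every group except the last ends in a cell with $H_b\le2/3$. When (11) is unrolled, the groups, taken from last to first, are therefore multiplied by at most $1,1,\frac23,(\frac23)^2,\dots$. It follows that
$$
Q_i(\omega)\le4\cdot801s\le CB^{1/6}\omega^{-5/(6\kappa)} .
$$

*Variance.* For both values of $\kappa$ we have $5/(6\kappa)>1$. The three bounds give
$$
\pi\rho_i\le792B^{1-\kappa}+CB^{1/6}\int_{B^{-\kappa}}^\infty\omega^{-5/(6\kappa)}d\omega+22\le CB^{1-\kappa}.
$$
Since $B\le d_i$, both variance bounds follow.

*Control effort.* Let $j$ be a node of cell $b$, and let $a$ be the gain of that cell. Since $u_j=\dot x_j-\xi_j$, the frequency response from the input of the cell to $u_j$ is $\mathbf i\omega\varphi_j$. By (12) and Lemma 2(c), the steady-state variance of $u_j$ is at most
$$
a+\frac1\pi\int_0^\infty\omega^2|\varphi_j|^2Q^{(b-1)}\,d\omega\le21a .
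$$
For $\eta=2/3$ we have $wa=w^{5/3}=\mu$, so the effort of cell $b$ is at most $21\mu_b$. Summing over the cells of all chains and using (13) gives $U\le21\cdot88\,n$. ∎

**Theorem 4.** *For a path or ring with $n$ nodes and $1\le k\le n/2$,*
$$
c\,\nu_{\min}\,n(n/k)^{1/3}\le R_1^*\le C\,\nu_{\max}\,n(n/k)^{1/3},
$$
$$
c\,n(n/k)^{1/5}\le R_2^*\le C\,n(n/k)^{1/5}.
$$

*Proof:* Split the nodes into $k$ consecutive runs of at most $\lceil n/k\rceil$ nodes, and place a leader in each. Then $d_i\le n/k$ for every $i$. The upper bounds follow from Theorem 3 and (4). For Problem 2, we first multiply the weights by a constant so that $U\le n$.

The lower bound on $R_2^*$ follows from Theorem 2.

For $R_1^*$, note that for every $S$ with $|S|\le k$, at least $n/2$ nodes have $d_i\ge n/(8k)$. If $n/k<8$, all followers do. Otherwise, at most $3n/8$ nodes are within distance $\lfloor n/(8k)\rfloor$ of $S$. Summing the bound of Theorem 1 over these distant nodes completes the proof. ∎

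## V. EXAMPLES

We now compare the optimum with three earlier designs. The comparisons are analytical, and $\nu_{\min}$ and $\nu_{\max}$ are treated as constants.

**BLUE weights.** With these weights, $r_i$ is half the effective resistance between $i$ and $S$ when link $(i,j)$ has resistance $\nu_{ij}$ [2], [4]. There are at most two routes from $i$ to $S$. Each has resistance at least $\nu_{\min}d_i$, and one has resistance at most $\nu_{\max}d_i$. Hence
$$
\tfrac14\nu_{\min}d_i\le r_i\le\tfrac12\nu_{\max}d_i .
$$
For $k\le n/2$, the counting in Theorem 4 shows that the optimal leader set $S^*$ of [4] has total variance $\Theta(n^2/k)$. This exceeds $R_1^*$ by a factor $\Theta((n/k)^{2/3})$.

The same inequalities give $\sum_id_i=O(n^2/k)$ for $S^*$. By concavity, $\sum_id_i^{1/3}=O(n(n/k)^{1/3})$. So the leaders of [4], combined with the weights of Algorithm 1, solve Problem 1 to within a constant factor.

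**Look-ahead weights.** This rule corresponds to making every cell have width one. For unit noise, it gives $r_i=d\binom{2d}{d}4^{-d}\sim\sqrt{d/\pi}$, where $d=d_i$ [9, Lemma 1]. The table compares the three averaging rules. Its last column is the number of leaders needed for a variance of $\sigma^2$ per agent, where $\sigma^2$ lies between a large constant and $n^{1/3}$.

| Averaging weights | Variance at distance $d$ | Leaders needed |
|---|---|---|
| BLUE | $\Theta(d)$ | $\Theta(n/\sigma^2)$ |
| Look-ahead | $\Theta(d^{1/2})$ | $\Theta(n/\sigma^4)$ |
| Algorithm 1 (optimal order) | $\Theta(d^{1/3})$ | $\Theta(n/\sigma^6)$ |

**Quadratic optimal control.** The single-integrator problem of [8] has $N$ followers on a path, with a leader at one or both ends. It minimizes $R+\lambda U$ in model (2). For fixed $\lambda>0$ and non-symmetric gains, [8, Table I] reports that the variance and the effort per agent both scale as $N^{1/4}$.

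Optimizing over a common scale factor for the weights turns the objective into $2\sqrt{\lambda RU}$. By Theorems 2 and 3, the optimal cost per agent over nonnegative gains is $\Theta(N^{1/10})$. The formulation in [8] does not restrict the signs of the gains, so its optimal cost per agent is $O(N^{1/10})$. Thus $N^{1/4}$ is not the asymptotic order of that optimum. We have not optimized constants, and we claim no improvement for short formations.

## VI. CONCLUSION

We have determined, up to constant factors, the best coherence of path and ring formations with $k\le n/2$ leaders and static, nonnegative, nearest-neighbor weights. The variance per agent is $\Theta((n/k)^{1/3})$ for averaging weights under comparable link noise. It is $\Theta((n/k)^{1/5})$ under process noise with bounded average control effort. One flux inequality gives both lower bounds, and one family of weights attains them.

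The flux inequality uses the signs of the weights and the tridiagonal form of the dynamics. It does not cover negative weights, longer links, or controllers with memory. Within the present model, it remains to find the leading constants and the optimal weights for links whose noise levels differ widely.

## APPENDIX

*Proof of Lemma 2:* The matrix $A$ has unit diagonal. Its entries next to the diagonal are $-\frac12$ in rows $j<w$, and $A_{w,w-1}=-1$ if $w>1$. With $D=\operatorname{diag}(1,\dots,1,\frac12)$, the matrix $DA$ is symmetric.

For $\ell=1,\dots,w$, let $\theta_\ell=(2\ell-1)\pi/(2w)$. Since $\cos w\theta_\ell=0$, substitution shows that $(\sin j\theta_\ell)_{j=1}^w$ is an eigenvector of $A$ with eigenvalue $\lambda_\ell=1-\cos\theta_\ell$. From $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ on $[0,\pi]$, we get
$$
\lambda_\ell\ge\frac{\ell^2}{2w^2},\qquad\lambda_1\le\frac{\pi^2}{8w^2}.
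$$

The eigenvalues are distinct, so the eigenvectors are orthogonal in the inner product defined by $D$. Pairing $j$ with $w-j$ shows that each has squared norm $w/2$. Hence, for any function $F$ on the spectrum,
$$
F(A)_{jl}=\frac2w\sum_\ell F(\lambda_\ell)\sin(j\theta_\ell)\sin(l\theta_\ell)\,D_{ll}.
$$
Orthogonality then gives
$$
\sum_l|F(A)_{jl}|^2\le\sum_l\frac{|F(A)_{jl}|^2}{D_{ll}}\le\frac2w\sum_\ell|F(\lambda_\ell)|^2. \tag{14}
$$

(a) Taking $F(\lambda)=(\mathbf i\omega+a\lambda)^{-1}$ in (14) gives
$$
E_j\le\frac2w\sum_{\ell=1}^w\frac1{\omega^2+a^2\ell^4/(4w^4)} .
$$
Dropping $\omega^2$ gives $E_j\le8\mu\sum_\ell\ell^{-4}\le9\mu$. Dropping the other term of the denominator gives $E_j\le2\omega^{-2}$. Comparing the sum with an integral gives
$$
E_j\le2\int_0^\infty\frac{dy}{\omega^2+a^2y^4/4}=\pi a^{-1/2}\omega^{-3/2}.
$$

(b) The input $x_0$ enters the cell through the vector $aA\mathbf 1$. Here $A\mathbf 1=e_1/2$ if $w>1$, and $A\mathbf 1=e_1$ if $w=1$. The impulse response from $x_0$ is $f(t)=e^{-aAt}aA\mathbf 1$. The matrix $e^{-aAt}$ is nonnegative with row sums at most one. Therefore $0\le f_j\le a$, and integration gives $\int_0^\infty f_j\,dt=1$. In particular, $|\varphi_j|\le1$.

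The $(w,1)$ entry of the inverse of the tridiagonal matrix $\mathbf i\omega I+aA$ is a constant divided by its determinant. Since $\varphi_w(0)=1$,
$$
\varphi_w(\omega)=\prod_{\ell=1}^w\frac{a\lambda_\ell}{\mathbf i\omega+a\lambda_\ell}.
$$
Each factor has modulus at most one. Keeping only the first, and using $(a\lambda_1)^2\le2/\tau^2$, proves (b).

(c) By Plancherel's theorem,
$$
\frac1\pi\int_0^\infty|\varphi_j|^2d\omega=\int_0^\infty f_j^2\,dt\le a .
$$
The frequency response from the cell's own noise to $u$ is $-F(A)$, where $F(\lambda)=a\lambda/(\mathbf i\omega+a\lambda)$. For each $\lambda>0$, we have $\frac1\pi\int_0^\infty|F(\lambda)|^2d\omega=a\lambda/2$. By (14), this noise contributes at most
$$
\frac aw\sum_\ell\lambda_\ell=\frac aw\operatorname{tr}A=a
$$
to the variance of $u_j$. ∎
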